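# The cost of labels in knowledge compilation proofs of monotone formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof in Capelli's system for #SAT is a decision-DNNF whose 0-sinks are labelled with falsified clauses. We study what these labels cost on monotone CNF formulas, where satisfiability and clause entailment are trivial. Suppose that such a formula has $n$ variables and an unlabelled decision-DNNF of size $N$. For width 2, it has a proof of size $O(n^2N)$. For width 3, and $N$ between a fixed polynomial in $n$ and $2^n$, the worst-case proof size is $2^{\sqrt{n\log N}}$, up to polylogarithmic factors in the exponent. The upper bound is achieved by a tree, even starting from a nondeterministic DNNF. For every $\varepsilon>0$, there are monotone formulas of constant width with $N$ polynomial that need proofs of size $2^{\Omega(n^{1-\varepsilon})}$. The lower bounds remain true if the system is combined with any proof system for UNSAT.

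## 1 Introduction

A decision-DNNF equivalent to a CNF formula $F$ gives the number of models of $F$, but the equivalence is coNP-hard to check. Capelli [8] turns such circuits into proofs by labelling each 0-sink with a clause that is falsified on every path to it. He also observes that the resulting system, kcps, can be strengthened by allowing any clause entailed by $F$ as a label, with the entailment justified in another proof system.

Several other formats have been proposed since, including richer annotated circuits [9], MICE [11] and CPOG [7]. The closest work to ours is by Beyersdorff, Fichte, Hecher, Hoffmann and Kasche [4], who show that kcps and MICE are exponentially incomparable and that CPOG simulates both. Suitable variants of MICE and of annotated circuits are equivalent and characterise current model counters [5].

A proof in kcps can be large for two familiar reasons. The formula may have no small circuit, or it may have restrictions that are hard to refute. In this paper we ask what remains when both reasons are removed: *if a monotone formula has a small decision-DNNF, how large can its smallest proof be?* A restriction of a monotone formula is unsatisfiable only if it contains the empty clause. The circuit therefore has nothing to refute, and only has to remember which clause failed.

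The answer depends on the width of the clauses. For a monotone CNF with $n$ variables and a decision-DNNF of size $N$, we obtain the following bounds.

| Width | Worst-case proof size | Range |
|---|---|---|
| $2$ | $O(n^2N)$ | all $N$ |
| $3$ | $2^{\sqrt{n\log N}\,(\log n)^{\pm O(1)}}$ | $n^{C}\le N\le 2^n$, for a constant $C$ |
| $4d+2$, fixed $d\ge4$ | at least $2^{\Omega(n^{1-5/(d+2)})}$ | $N=n^{O(d)}$ |

The small circuits in our lower bounds are read-once branching programs, and the bounds hold even if entailed labels are free of charge. To the best of our knowledge, no separation between labelled and unlabelled circuits was known under this convention. Unsatisfiable formulas do not give one, since the empty clause can then serve as the label.

Our arguments build on the rectangle method of [6] and on the lower bounds for monotone formulas of bounded degree in [1]. The upper bound for width 3 also borrows four standard ideas: counting decision trees by their costly answers [10], doubling weights across sparse cuts [3], the logarithmic method [2], and ball growing [14].

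The paper is organized as follows. Section 2 fixes the notation. Section 3 proves the bounds in order of increasing width, and Section 4 lists open questions.

## 2 Preliminaries

**Monotone formulas.** Logarithms are in base 2 and $n\ge2$. We identify an assignment on a set $X$ of $n$ variables with the set of variables it maps to 1. Up to flipping all variables, a monotone CNF has only negative literals. We view it as a hypergraph whose *edges* are the variable sets of its clauses, so that a *model* is a set containing no edge. The *width* is the largest size of an edge. We assume that the formula has no empty edge.

**Circuits.** A *decision-DNNF* is a DAG with one source, whose sinks are marked 0 or 1. Its other nodes have two outgoing arcs and are either decision nodes, which test a variable, or $\wedge$-nodes. We write $D(v)$ for the subcircuit of $D$ at node $v$, and $\mathrm{var}(v)$ for the variables it tests. No path tests a variable twice, and the children of an $\wedge$-node have disjoint variable sets.

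An assignment *reaches* $v$ if some path from the source to $v$ is compatible with it. It is accepted if it reaches no 0-sink. The size is the number of arcs, taken to be at least 2. A circuit without $\wedge$-nodes is a *read-once branching program*.

**Proofs.** A *proof* for $F$ in kcps [8] is a decision-DNNF computing $F$ in which every 0-sink is labelled with a clause of $F$ that is falsified by every assignment reaching the sink. For monotone $F$, this means that every path to the sink sets all variables of the label to 1. We write $\mathrm{cert}(F)$ for the minimum size of a proof.

**Observation 1.** For monotone $F$, allowing arbitrary clauses entailed by $F$ as labels does not change $\mathrm{cert}(F)$.

Indeed, a label $C$ is not a tautology, so it is falsified by the set of variables occurring negatively in it. If $F\Rightarrow C$, this set contains an edge, which can replace $C$.

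**Padding.** By inserting tests whose two arcs lead to the same node, we can ensure two properties. The source has variable set $X$, and each child of a decision node $v$ on $x$ has variable set $\mathrm{var}(v)\setminus\{x\}$. This multiplies the size by $O(n)$ and preserves the correctness of labels. We call the result *padded*.

**Observation 2.** Let $D$ compute $F$ and let a model $\tau$ reach $v$. Put $V=\mathrm{var}(v)$ and $U=X\setminus V$. For $\sigma\subseteq V$, the set $(\tau\cap U)\cup\sigma$ is a model if and only if $D(v)$ accepts $\sigma$.

To see this, fix a path to $v$ compatible with $\tau$. The tests before $v$ only involve $U$. So do the subcircuits that leave the path at $\wedge$-nodes, and these accept $\tau$.

**Rectangles.** A *cut* is a partition $(U,V)$ of $X$. It is *balanced* if both parts have at least $n/3$ elements. A set *crosses* the cut if it meets both parts. A *rectangle* for the cut is a family of assignments closed under $(\tau,\tau')\mapsto(\tau\cap U)\cup(\tau'\cap V)$.

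A *DNNF* is a circuit in negation normal form in which the inputs of each $\wedge$-gate have disjoint variables. Decision-DNNFs translate into DNNFs with linear overhead, and fixing variables does not increase DNNF size.

**Theorem 1 ([6]).** If a function on $n$ variables has a DNNF of size $N$, its set of models is a union of $O(nN)$ rectangles, each for its own balanced cut.

## 3 The cost of labels

### 3.1 Width two

For width 2, the consequences of an answer can be checked immediately.

**Theorem 2.** If a monotone 2-CNF $F$ on $n$ variables has a decision-DNNF of size $N$, then $\mathrm{cert}(F)=O(n^2N)$.

*Proof.* Pad the circuit. For a node $v$ reached by some model, let $W_v$ be the set of $x\in\mathrm{var}(v)$ such that $D(v)$ accepts $\{x\}$. By Observation 2, $D(v)$ accepts exactly the subsets of $W_v$ that contain no edge. We build, bottom-up, a proof $E_v$ on the variables $W_v$ for the edges contained in $W_v$.

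A sink is kept unchanged. At an $\wedge$-node, the sets of the two children partition $W_v$ and no edge joins them, so we conjoin their proofs.

Suppose that $v$ tests $x$ and has children $v_0,v_1$. If $x\notin W_v$, take $E_v=E_{v_0}$. Otherwise test $x$, and continue with $E_{v_0}$ if $x=0$. If $x=1$, test each neighbour $y\in W_v$ of $x$, sending $y=1$ to a sink labelled $\{x,y\}$. Then continue with $E_{v_1}$. This is correct because $W_{v_0}=W_v\setminus\{x\}$, and $W_{v_1}$ is obtained from it by removing the neighbours of $x$.

Each node contributes $O(n)$ arcs. Finally, test the variables of the unit edges above the source. ∎

### 3.2 A lower bound method

The rectangle at a node of a proof has an additional property: every rejection below the node is explained by variables common to all paths reaching it.

**Lemma 3.** Let a monotone $F$ have a proof of size $s$. Fix a distribution on its models and $b\ge3$ disjoint nonempty sets of variables, called *blocks*. There are a cut $(U,V)$, a set $K\subseteq U$, and a set $\mathcal R$ of models in the support, of probability $\Omega(1/(ns))$, such that:

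1. between $b/3$ and $2b/3$ blocks meet $V$;
2. $(\tau\cap U)\cup(\tau'\cap V)$ is a model for all $\tau,\tau'\in\mathcal R$;
3. $K\subseteq\tau$ for all $\tau\in\mathcal R$;
4. if $\sigma\subseteq V$ and $K\cup\sigma$ is a model, then $(\tau\cap U)\cup\sigma$ is a model for all $\tau\in\mathcal R$.

*Proof.* Pad the proof and follow a model from the source. At an $\wedge$-node, move to the child whose variables meet more blocks. The number of blocks met drops by at most one at a decision node and by at most half at an $\wedge$-node. Hence every model reaches a node whose variable set satisfies (1).

Some such node $v$ is reached with probability $\Omega(1/(ns))$. Let $V=\mathrm{var}(v)$, and let $\mathcal R$ consist of the models in the support that reach $v$. Let $K$ be the set of variables set to 1 on every path from the source to $v$. Then (3) is clear, and (2) follows from Observation 2.

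For (4), suppose that $D(v)$ rejects $\sigma$. Take a path compatible with $\sigma$ from $v$ to a 0-sink, with label $e$. Each variable of $e$ is set to 1 either on this path or on every path to $v$. Thus $e\subseteq K\cup\sigma$. So if $K\cup\sigma$ is a model, then $D(v)$ accepts $\sigma$, and Observation 2 applies. ∎

We call a pair of variables *empty*, *single* or *full* when respectively zero, one or two of them are true. A single pair is nonempty for one of two reasons. An unlabelled circuit can forget which, and our formulas prevent a proof from doing so.

### 3.3 A lower bound for width three

**Theorem 4.** For all $k,t\ge1$ with $kt$ large enough, there is a monotone 3-CNF $F_{k,t}$ with $n=\Theta(kt^2)$ variables and $O(n)$ clauses that has a read-once branching program of size $n^{O(k)}$ and satisfies
$$\mathrm{cert}(F_{k,t})\ge 2^{\Omega(kt)}=2^{\Omega(\sqrt{kn})}.$$
For $k=1$, the branching program has size $O(n^2)$.

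*Proof.* Take a graph of bounded degree on $k$ vertices, called *groups*, in which every set $S$ of at most $k/2$ groups has at least $\eta|S|$ neighbours outside $S$. Such graphs exist for an absolute constant $0<\eta\le1$ (see [12]).

Each group has $t$ *hubs*, which are pairs of variables. We order all the hubs linearly. Each group also has $t$ *wires*. A wire is a path of fresh variables whose successive links are marked, in order, by the hubs of its group and of the adjacent groups. For every link $\{y,y'\}$ marked by a hub $\{a,a'\}$, all four 3-subsets of $\{a,a',y,y'\}$ are edges of $F_{k,t}$.

*The branching program.* A single hub forbids $y=y'=1$ on its links. An empty hub imposes nothing, and a full hub forces $y=y'=0$. In the last two cases we say that the hub *breaks* its wires.

Read the hubs in order. On finding a breaking hub, take its wires one at a time, and read and check the segment since the previous break. At the end, check the last segments. The state records the current hub, the last break on the wires of each group, the status of these hubs, the current wire variable and $O(1)$ further bits. This gives $n^{O(k)}$ states, and $O(t^4)$ when $k=1$.

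*The lower bound.* Make every hub single, choosing its true variable by a fair coin. Give each wire variable a fair coin, and put one extra coin at the end of each wire. A wire variable is true if its coin shows 1 and the next coin shows 0. The result is always a model, and each wire variable is true with probability $1/4$.

Apply Lemma 3 with the hubs as blocks. Since $n=O((kt)^2)$, it suffices to prove $\Pr[\mathcal R]\le2^{-\Omega(kt)}$.

Suppose first that at least $\eta k/12$ groups have all their wires crossing $(U,V)$. Choose a crossing link on each of these wires, and condition on the values of all hubs. By (2), each chosen link has an endpoint that is false in all the remaining members of $\mathcal R$. The wires are independent, so $\Pr[\mathcal R]\le(3/4)^{\eta kt/12}$.

Otherwise, in each of the other groups choose a wire contained in $U$ or in $V$, and call the group a $U$-group or a $V$-group accordingly. Call a hub *exposed* if it is contained in $U$ and marks a wire contained in $V$, or if it meets $V$ and marks a wire contained in $U$.

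At least $\eta kt/12$ hubs are exposed. If one type accounts for at least $3k/4$ groups, this follows from (1). If not, both types have more than $k/6$ groups. The smaller type then has at least $\eta k/6$ outside neighbours, of which at least $\eta k/12$ are of the other type. All hubs of these groups are exposed.

Let $h=\{a,a'\}$ be exposed, and let $\{y,y'\}$ be its link on the wire in question. We find an event of probability at least $1/8$ that $\mathcal R$ avoids. Note that, by (3), $K$ contains no edge and no full hub.

- **$h\subseteq U$ and the wire lies in $V$.** For $\tau\in\mathcal R$, the set $(\tau\cap U)\cup\{y,y'\}$ is not a model. By (4), $K\cup\{y,y'\}$ contains an edge, which must consist of $y$, $y'$ and a variable of $h$. That variable is in $K$, so it is never false on $\mathcal R$.
- **$a\in U$, $a'\in V$ and the wire lies in $U$.** By (2), $\mathcal R$ avoids one of the events $a=y=1$ and $a'=1$.
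- **$h\subseteq V$ and the wire lies in $U$.** If $K$ contains an endpoint of a link marked by $h$, that endpoint is never false on $\mathcal R$. Otherwise $K\cup h$ is a model, and (4) shows that $y$ is never true on $\mathcal R$.

Each event depends only on $h$ and on at most one endpoint of a link marked by $h$. It therefore shares coins with $O(1)$ other events. Thus $\Omega(kt)$ of the events are mutually independent, and the bound follows. ∎

For $k=1$, the residual set of clauses at any point of the branching program is determined by its state. Exhaustive DPLL with caching of residual clause sets [13] therefore has a run of polynomial size on $F_{1,t}$. By Observation 1, no combination of kcps with a proof system for UNSAT polynomially simulates such runs.

### 3.4 A matching upper bound

**Theorem 5.** If a monotone 3-CNF $F$ on $n$ variables has a DNNF of size $N\ge2$, then $F$ has a proof that is a tree of size
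$$2^{O(\sqrt{n\log N}\,\log^{14}n)}.$$

We construct a decision tree that splits the formula into smaller components while receiving few answers 1 on each branch, and then recurse.

**Restrictions.** We keep only inclusion-minimal edges. The answer $y=0$ deletes the edges containing $y$. The answer $y=1$ removes $y$ from all edges, after which duplicates and non-minimal edges are discarded. Each new edge remembers one edge from which it came. Hence each current edge has an *origin* in the initial hypergraph $H_0$, and distinct edges have distinct origins.

We regard the current hypergraph $H$ as a formula on all of $X$, so it still has a DNNF of size at most $N$. For a set $S$ of one or two variables and a variable $y$, put
$$\mathrm{nb}(S)=\{z\notin S: S\cup\{z\}\in H\},\qquad \mathrm{lk}(y)=\{\{p,q\}:\{y,p,q\}\text{ is a 3-edge of }H\}.$$
We write $\mathrm{nb}(y)$ for $\mathrm{nb}(\{y\})$. When $|S|=2$, the set $\mathrm{nb}(S)$ can only shrink under restrictions.

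**Weights.** The edges of $H_0$ carry weights $x_e\in(0,1]$, and a current edge has the weight of its origin. Define
$$\kappa(z)=\sum_{e\in H_0,\ z\in e}x_e,\qquad m(\{p,q\})=\kappa(p)\kappa(q)+\sum_{e\in H_0,\ p,q\in e}x_e,$$
and extend both functions additively to sets. Put $k=\log N$ and $L=\log n+4$. We use three conditions:

- (i) $\kappa(\mathrm{nb}(y))\le1$ for every $y$;
- (ii) $m(\mathrm{lk}(y))\le1$ for every $y$;
- (iii) $\kappa(\mathrm{nb}(S))\le L$ for every pair $S$.

**Lemma 6.** There is $B=O(k\log^{11}n)$ such that, if $H$ has no empty edge and (i)–(iii) hold, then some balanced cut is crossed by current edges of total weight at most $B$.

*Proof.* Cover the models of $H$ by $P=O(nN)$ rectangles using Theorem 1. Suppose that each of their cuts has crossing weight greater than $B$. Sample each current edge independently, with probability equal to its weight. Let $Q$ be the union of the sampled edges, and let $H[Q]$ consist of all current edges contained in $Q$.

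We first bound the degree of $H[Q]$. For $|S|\in\{1,2\}$, at least $j$ sampled edges meet $\mathrm{nb}(S)$ with probability at most $L^j/j!$.

A *witness* for a pair in $\mathrm{lk}(y)$ is a set of one or two current edges that each meet the pair and together contain it. For fixed $y$, the probabilities that the witnesses are sampled sum to at most $m(\mathrm{lk}(y))\le1$. So $j$ pairwise disjoint witnesses are sampled with probability at most $1/j!$. An edge meets at most three pairs of a matching. Hence a matching of $5j$ pairs of $\mathrm{lk}(y)$ inside $Q$ would greedily yield $j$ disjoint sampled witnesses.

Take $j$ to be a large constant times $\log n$. With probability at least $3/4$, every $\mathrm{nb}(S)$ has $O(\log n)$ elements in $Q$, and every $\mathrm{lk}(y)$ restricted to $Q$ has a vertex cover of size $O(\log n)$. Then each variable lies in at most $\Delta=O(\log^2n)$ edges of $H[Q]$.

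If $B\ge8\ln(4P)$, the Chernoff bound shows that, with probability at least $3/4$, each of the $P$ cuts is crossed by at least $B/2$ sampled edges. Fix $Q$ with both properties.

Now select each variable of $Q$ independently with probability $\theta=1/(18\Delta)$, and discard all variables of the edges that were entirely selected. The remaining set is a model of $H$.

Consider one rectangle, with cut $(U,V)$, and a crossing edge $e\in H[Q]$. One of the sets $e\cap U$ and $e\cap V$, call it $T_e$, is contained in no member of the rectangle. Let $e^+$ be the union of the edges of $H[Q]$ meeting $e$, so that $|e^+|\le9\Delta$. With probability at least $\theta^2(1-\theta)^{9\Delta}\ge\theta^2/2$, the selected part of $e^+$ is exactly $T_e$. By minimality of $e$, no variable of $T_e$ is then discarded, and the model lies outside the rectangle.

Each $e^+$ meets $O(\Delta^3)$ other such sets, so $\Omega(B/\Delta^3)$ of these events are independent. The rectangle therefore has probability at most $\exp(-\Omega(B/\Delta^5))$. If $B$ is a large constant times $\Delta^5\log(2P)$, this is less than $1/P$, and the rectangles cannot cover all models. Since $\log(2P)=O(k\log n)$, the lemma follows. ∎

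**Lemma 7.** There is a decision tree with $O(\sqrt{nk}\log^{13}n)$ answers 1 on each branch such that, at each leaf, the residual hypergraph either has an empty edge or has only components with at most $4n/5$ variables.

*Proof.* If $k\ge n$, query all variables. Otherwise put $r=\lceil\sqrt{n/k}\rceil$ and $\ell=\lceil3\log n\rceil$. Give each edge weight $2^{-\ell}$, so that the total weight is at most 1. For $i=1,\dots,r$, perform the following round.

1. While (i) or (ii) fails, query a variable violating (i) if there is one, and a variable violating (ii) otherwise.
2. Take the cut given by Lemma 6. Double the weight of every crossing current edge of weight less than 1.
3. Let $2^j$ be the largest power of two dividing $i$, and let $\kappa_i$ be the increase of $\kappa$ over the last $2^j$ rounds. While some pair $S$ has $\kappa_i(\mathrm{nb}(S))>1$, query a variable that belongs to the largest number of these sets $\mathrm{nb}(S)$.

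Every queried variable lies in a minimal edge of size at least 2, so no empty edge appears. After round $i$, the function $\kappa$ is the sum of its initial value and of at most $1+\log r$ functions $\kappa_{i'}$, given by the binary expansion of $i$. The initial value has total mass at most 3. Thus (iii) holds during steps 1 and 2 of every round, and step 2 is well defined.

The total weight never exceeds $W=1+rB$, so $\kappa(X)\le3W$ throughout. We now count the answers 1 on a fixed branch.

*Answers in step 3.* Since $\kappa_i(X)\le3B2^j$, the queried variable belongs to at least a fraction $1/(3B2^j)$ of the offending sets. The answer 1 empties all these sets. There are at most $n^2$ pairs, so round $i$ has $O(B2^j\log n)$ such answers. The total over all rounds is $O(rB\log^2n)$.

*Answers for (i).* Call a variable *alive* while it is unassigned and does not form a unit edge. The answer $y=1$ permanently kills all of $\mathrm{nb}(y)$, a set of living variables of $\kappa$-mass greater than 1. As $\kappa$ never decreases, there are at most $3W$ such answers.

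*Answers for (ii).* The answer $y=1$ converts every pair of $\mathrm{lk}(y)$ into an edge, which remains an edge while both its ends are alive. No pair is converted twice. Charge each converted pair its value of $m$ at the time of conversion. The number of answers is at most the total charge. The second terms in the definition of $m$ contribute at most $3W$.

For the product terms, direct each converted pair away from the end that dies first, breaking ties arbitrarily. Fix $p$, and consider the last query, say of $y$, that converts a pair directed away from $p$. Just before this query, $p$ is alive, and hence so are the heads of all pairs directed away from $p$. These heads therefore lie in $\mathrm{nb}(p)\cup\mathrm{nb}(\{y,p\})$, whose mass at that moment is at most $1+L$ by (i) and (iii).

Since $\kappa$ never decreases, these pairs contribute at most $1+L$ times the final value of $\kappa(p)$. Summing over $p$ gives at most $3W(1+L)$.

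*Splitting the hypergraph.* After the last round, let $G$ be the graph on $X$ joining two variables that share a current edge of weight less than 1. Such an edge was doubled fewer than $\ell$ times. So adjacent variables are separated by fewer than $\ell$ of the $r$ cuts.

Put $\gamma=\lfloor r/(6\ell)\rfloor$, and suppose that the ball of radius $\gamma$ around $u$ has $\beta n$ vertices. Each of them is separated from $u$ by at most $r/6$ cuts, while each cut separates $u$ from at least $n/3$ vertices. Hence $1/3\le\beta/6+1-\beta$, that is, $\beta\le4/5$.

Around any vertex, there is a radius $j\le\gamma$ such that the ball of radius $j+1$ is at most $n^{1/(\gamma+1)}$ times larger than the ball of radius $j$. Its outer layer then forms at most a fraction $(\ln n)/(\gamma+1)$ of it. Put this layer into a separator, remove the larger ball, and repeat in the remaining graph. The separator has at most
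$$\frac{n\ln n}{\gamma+1}=O(\sqrt{nk}\log^2n)$$
vertices, and leaves components with at most $4n/5$ vertices.

Query the unassigned variables of this separator, and those of the at most $W$ current edges of weight 1. Every remaining nonempty edge now lies within one component. Since $rB=O(\sqrt{nk}\log^{11}n)$, all the counts above are within the stated bound. ∎

*Proof of Theorem 5.* A decision tree of depth at most $n$ with at most $\rho$ answers 1 per branch has at most $(n+1)^\rho$ leaves. Take the tree of Lemma 7. Turn each leaf with an empty edge into a 0-sink, and each leaf with no edge into a 1-sink. At every other leaf, conjoin recursively constructed trees for the components. Each component is a restriction of $F$, obtained by setting the other remaining variables to 0, and so has a DNNF of size at most $N$.

Every 0-sink arises from an edge of $F$ whose variables were all set to 1 on the unique path to it. We use this edge as its label. The maximum size $T(n)$ for at most $n$ variables satisfies $T(1)=O(1)$ and
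$$\log T(n)\le\log T(\lfloor4n/5\rfloor)+O(\sqrt{nk}\log^{14}n).$$
Summing the geometric series proves the theorem. ∎

**Corollary 8.** There is a constant $C$ such that the following holds for large $n$ and $n^C\le N\le2^n$. Among monotone 3-CNFs with at most $n$ variables and a decision-DNNF of size at most $N$, the maximum of $\log\mathrm{cert}(F)$ is
$$\Omega\Big(\sqrt{n\log N/\log n}\Big)\quad\text{and}\quad O\Big(\sqrt{n\log N}\,\log^{14}n\Big).$$

*Proof.* Apply Theorem 5, and Theorem 4 with $k=\lfloor\log N/(C\log n)\rfloor$ and $t=\Theta(\sqrt{n/k})$. ∎

### 3.5 Larger width

The square root in Theorem 5 does not persist for all constant widths. In the next construction, each empty hub gives the unlabelled circuit a different order in which to read the variables.

**Theorem 9.** For every fixed $d\ge4$, there are monotone CNFs $F$ of width $4d+2$, with arbitrarily many variables $n$, that have read-once branching programs of size $n^{O(d)}$ and satisfy
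$$\mathrm{cert}(F)\ge2^{\Omega(n^{1-5/(d+2)})}.$$

Constants in this subsection may depend on $d$.

**Sites and hubs.** Put $a=2d+1$, let $q$ be a large multiple of $2a$, and put $M=2dq^2$. A *column* is a point $y$ of the torus $\mathbb Z_q^d$. It has $2d$ neighbours $y\pm e_i$, all of the opposite parity. For each column $y$ and each height $1\le h\le M$, there is a pair of variables, called the *site* $(y,h)$.

There is also a pair of variables, called a *hub*, for each $c\in(a\mathbb Z_q)^d$. Thus $n=\Theta(q^{d+2})$. Assign two distinct hubs to each column as its *guards*, so that each hub guards $O(1)$ columns.

For a hub $c$, let $f_c(y)=\sum_i|y_i-c_i|^2$, using cyclic distances. The *$c$-key* of the site $(y,h)$ is $h-f_c(y)$.

**Rules.** A rule consists of a *target* site in a column $y$ and of *member* sites in neighbouring columns. There are two kinds.

- A *short* rule has target $(y,h)$ and one member $(y',h+q)$.
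- A *long* rule has a member $(y',h_{y'})$ for each neighbour $y'$, with $1\le h_{y'}\le M-1$. Its target is $(y,\lfloor\bar h\rfloor+1)$, where $\bar h$ is the average of the heights $h_{y'}$.

We include all rules of these forms. A hub $c$ is an *exception* of a rule if no member has a larger $c$-key than the target.

**Lemma 10.** Every rule has at most one exception.

*Proof.* The function $f_c$ changes by at most $q-1$ between neighbours, so short rules have no exception.

Let $c$ be an exception of a long rule with target $(y,h)$. The $2d$ numbers
$$h-h_{y'}+f_c(y')-f_c(y)$$
are nonnegative. Represent $y_i-c_i$ by $s_i\in(-q/2,q/2]$. In the sum of these numbers, the heights contribute at most $2d$. Coordinate $i$ contributes 2 if $s_i\ne q/2$, and $2-2q$ otherwise.

Since $q>2d$, no $s_i$ equals $q/2$, and each of the numbers is at most $4d$. In particular,
$$0\le h-h_{y+e_i}+2s_i+1\le4d.$$
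This confines $s_i$ to an interval of length $2d$ that does not depend on $c$. As $s_i\equiv y_i\pmod{2d+1}$, it determines $c_i$. ∎

*Proof of Theorem 9.* The formula $F$ forbids the following configurations:

- (A) more than $2d$ full sites, or two full sites in columns of different parity;
- (B) a full site whose column has both guards nonempty;
- (C) a rule whose members are all full, whose target is nonempty, and whose exception, if it has one, is nonempty.

Each condition is expressed by forbidden sets of at most $4d+2$ variables.

*The branching program.* Read the hubs in a fixed order until an empty hub $c$ is found. If there is none, accept exactly when no site is full.

Otherwise read the sites by decreasing $c$-key until a full site is found, and accept if there is none. Then read all the unread sites in columns of the same parity as this one. Record the set $Z$ of full sites, rejecting if $|Z|>2d$.

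Unless (A) is violated, $Z$ is the set of all full sites. So only $O(1)$ instances of (B) and (C), determined by $Z$, remain to be checked. Rules with exception $c$ are satisfied. In every other relevant rule, some member precedes the target in our order. That member is in $Z$, so the target comes after the first full site. The target also has the opposite parity, and is therefore still unread.

Read the remaining sites, rejecting if one is full, and record the status of the $O(1)$ relevant targets. Then read the relevant hubs that are still unread, and decide. The hubs before $c$ are known to be nonempty. A state consists of $c$, $Z$, the current position and $O(1)$ bits, so there are $n^{O(d)}$ states.

*The lower bound.* Make every site and every hub single, independently and uniformly. The result is always a model. Apply Lemma 3 with one block per column, consisting of the variables at heights above $M/2$. Put $\lambda=\log(1/\Pr[\mathcal R])+\log n$. It suffices to prove $\lambda=\Omega(q^{d-3})$.

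By (3), $|K|\le\lambda$. Suppose that $s$ sites cross $(U,V)$. If two members of $\mathcal R$ differ on such a site, it is full in one of the two models obtained from them by (2). By (A), they differ on at most $4d$ crossing sites. Thus $\Pr[\mathcal R]\le(s+1)^{4d}2^{-s}$, which gives $s=O(\lambda)$.

Call a column *bad* if it is within distance 2 of a column that has a crossing site, a variable of $K$, or a guard meeting $K$. Call the other columns *good*. The number $b$ of bad columns is $O(\lambda)$.

**Claim.** No rule whose target is in a good column has its target contained in $U$ and all its members contained in $V$.

Suppose that there is such a rule, with target in column $y$. Let $\sigma$ consist of the variables of its members, together with the variables of its exception that lie in $V$. We check that $K\cup\sigma$ is a model.

Its full sites are exactly the members, so (A) is not violated. The guards of their columns miss $K$, and $\sigma$ meets at most one hub, so (B) is not violated. A rule violating (C) would have its target in a column within distance 2 of $y$ and of the same parity as $y$. Such columns miss both $K$ and $\sigma$.

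By (4), $(\tau\cap U)\cup\sigma$ is then a model for $\tau\in\mathcal R$. But it violates (C) for the given rule. This proves the claim.

Let $g(y)$ be the greatest height of a site of column $y$ that meets $V$, or 0 if there is none. All sites above $g(y)$ are contained in $U$. If $y$ is good and $y'$ is a neighbour with $g(y')\ge1$, then the site $(y',g(y'))$ is contained in $V$. Applying the claim to short rules gives
$$g(y')\le g(y)+q\qquad\text{for every good }y\text{ and every neighbour }y'.$$

Call $y$ *extreme* if $g(y)\in\{0,M\}$. Join each ordered pair of columns by the path that corrects the coordinates one after another, using increments. These paths have length less than $dq$, and each column lies on at most $dq^{d+1}$ of them. Along a path consisting of good columns, $g$ changes by less than $dq^2=M/2$.

By (1), at least a third of the columns have $g>M/2$, and at least a third have $g\le M/2$. So at least $q^d/3$ of the paths from any extreme column contain a bad column. Hence there are at most $3dqb$ extreme columns.

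Finally, consider the integers
$$\delta(y)=\sum_{y'\text{ neighbour of }y}g(y')-2d\,g(y).$$
They sum to zero and are at most $2dM$. So at least $q^d/(2dM+1)$ of them are nonnegative.

Suppose that $\delta(y)\ge0$, that $y$ is good, and that $y$ has no extreme neighbour. The long rule with members $(y',g(y'))$ then has its target above $g(y)$, contradicting the claim. Therefore
$$\frac{q^d}{2dM+1}\le b+6d^2qb.$$
This gives $b=\Omega(q^{d-3})$, and hence $\lambda=\Omega(q^{d-3})$. As $n=\Theta(q^{d+2})$, the theorem follows. ∎

## 4 Future work

For monotone formulas with polynomial-size decision-DNNFs, the worst-case proof size is polynomial at width 2 and $2^{n^{1/2+o(1)}}$ at width 3. The exponent of $n$ tends to 1 as the width grows. We do not know the exponent for any fixed width above 3, nor whether some fixed width already forces size $2^{\Omega(n)}$.

Our lower bounds exploit the fact that a label must name one of the two reasons why a pair is nonempty. They do not apply to labels that may use extension variables. It would be interesting to find the weakest such extension of kcps that certifies every decision-DNNF of a monotone formula with polynomial overhead.
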